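# Fair Constraint Optimization over Arbitrary Operators: Lower Bounds and the Tractability Frontier for Generic Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The MAX-MIN and LEXMAX-MIN problems of Greco and Scarcello are defined for every commutative, associative, and monotone operator, but their hardness was established for addition. Here, all operators are classified on acyclic instances with respect to *generic* algorithms, which access weights only by combining and comparing them. Assuming FPT ≠ W[1], MAX-MIN has exactly four behaviors. It is polynomial (only for min); fixed-parameter tractable in the number of functions but not polynomial; polynomial for each fixed number of functions but not fixed-parameter tractable; or not polynomial even for two functions. Two invariants of the operator determine the case.

Ordinary algorithms are also considered, for any encoding of the weights under which sums can be compared in polynomial time. Under a nonuniform Exponential Time Hypothesis, two functions can be handled in quasi-polynomial time exactly when the number of attainable sums is quasi-polynomial. For strictly monotone operators, the same holds with "polynomial" in both places, which delimits pseudo-polynomial solvability for them.

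## 1 Introduction

In fair constraint optimization, several agents evaluate the solutions of a CSP, and the goal is to serve the least satisfied agent as well as possible. The framework of [Greco and Scarcello, 2013] lets the agents aggregate their weights through an abstract operator ⊕. On acyclic instances, that paper gives polynomial algorithms for one function, for unary functions, and more generally for guarded functions. It also proves NP-hardness for two functions and for many binary functions, but both reductions use addition. This leaves open the question of which operators allow the positive results to be extended.

**Example 1.1.** A group plans a trip in stages, with constraints between consecutive stages. Each member scores the options for every stage. A trip might then be judged by its worst stage, by its best stage, by its most intense stage (good or bad), or by its total score. All four rules fit the framework, and they turn out to lie in four different classes. ◁

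Earlier work treats either one objective or particular operators. Structural algorithms for a single objective over general operators are given in [Gottlob et al., 2018]. In routing, two additive or multiplicative path requirements are known to be hard, whereas bottleneck requirements are easy [Wang and Crowcroft, 1996]. The multiplicative version of PARTITION is strongly NP-hard [Ng et al., 2010]. Fine-grained dichotomies for queries with min or max appear in [Carmeli and Tziavelis, 2025]. Closest in spirit is the dichotomy for subset sum in polycyclic groups [Nikolaev and Ushakov, 2018]. Our operators, however, need not be cancellative, finitely generated, or even computable. We know of no earlier classification that covers them. In particular,

► We show that one obstruction accounts for the hardness of two functions: long lists of weights whose sublists all have different sums. If there is no such obstruction, every fixed number of functions is tractable on acyclic instances. Otherwise, two functions admit no generic polynomial algorithm, unless P = NP.

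► We determine, assuming FPT ≠ W[1], the operators that admit generic fixed-parameter algorithms in the number of functions, and those that admit generic polynomial ones. The customary split into idempotent and strictly monotone operators [Schiex et al., 1995] does not give this frontier, since the first three rules of Example 1.1 are all idempotent.

► We prove a converse to the pseudo-polynomial result of Greco and Scarcello. For strictly monotone operators, and under a nonuniform hypothesis, an ordinary polynomial algorithm for two functions exists only if there are polynomially many attainable sums.

## 2 Formal Framework

**Instances.** We use the notation of [Greco and Scarcello, 2013]. A CSP instance $(\Phi,\mathrm{DB})$ consists of a conjunction of atoms and a database listing their allowed tuples over a set $\mathcal U$. Every variable occurs in $\Phi$. The instance is *acyclic* if its atoms can be arranged in a *join tree*, in which the atoms containing any given variable form a subtree.

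An *operator* is a commutative and associative operation ⊕ on a set $\mathcal D\subseteq\mathbb R$, with identity ⊥, that distributes over max. Equivalently, $a\le b$ implies $a\oplus c\le b\oplus c$. We assume $|\mathcal D|\ge2$. We call ⊕-combinations *sums*, and write $ka$ for the sum of $k$ copies of $a$, with $0a=\bot$. The sequence $0a,1a,2a,\dots$ is monotone, and it stays constant once two consecutive terms agree.

A *valuation function* has the form $\mathcal F(\theta)=\bigoplus_{X\in\mathrm{dom}(\mathcal F)}w(X,\theta(X))$, with weights in $\mathcal D$. Given functions $\mathcal F_1,\dots,\mathcal F_h$ over a fixed operator, MAX-MIN-CSP asks for a solution maximizing $\min_i\mathcal F_i(\theta)$. LEXMAX-MIN-CSP asks for a solution whose non-decreasingly sorted vector of values is lexicographically largest. Such a solution is also MAX-MIN optimal. The suffix $[\mathrm D,\mathrm F]$ allows at most F functions, with at most D variables each. **All instances below are acyclic.**

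**Generic Algorithms.** No classification of operators can be valid for every encoding, since addition is hard in binary and easy in unary. We therefore first take the view underlying strongly polynomial algorithms, and return to encodings in Section 4.2.

A *generic algorithm* is an ordinary deterministic algorithm with additional registers holding elements of $\mathcal D$. Initially, these contain the input weights or ⊥. The algorithm can copy, combine by ⊕, and compare such registers at unit cost, and has no other access to them. Its program may be tailored to the operator. The input size $N$ counts each weight as one unit. Hidden constants may depend on ⊕.

**Two Invariants.** For a list $e=(e_1,\dots,e_n)$ over $\mathcal D$ and $A\subseteq\{1,\dots,n\}$, let $e(A)=\bigoplus_{i\in A}e_i$.

**Definition 2.1.** A list is *dissociated* if its $2^n$ sums $e(A)$ are distinct. The *dimension* $\delta$ of ⊕ is the supremum of the lengths of dissociated lists.

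A sequence $(a_1,b_1),\dots,(a_n,b_n)$ is a *ladder* if there is a $t\in\mathcal D$ such that $a_i\oplus b_j\ge t\iff i\ge j$. The *ladder number* $\lambda$ of ⊕ is the supremum of the lengths of ladders. □

These notions are borrowed from additive combinatorics [Tao and Vu, 2006] and from stability theory (see [Hodges, 1993]), respectively.

**Example 2.2.** On $[0,1]$, min has $\lambda=1$ and max has $\lambda=2$. Every operator on a finite set has finite $\lambda$. The "most intense" rule on $\mathbb R$ returns the argument of larger absolute value, preferring the positive one in a tie. It has $\delta=1$ and $\lambda=\infty$, as witnessed by $a_i=i$, $b_j=-j$, and $t=0$. Addition, multiplication, and the capped sum $\min(1,a+b)$ on $[0,1]$ have $\delta=\infty$. ◁

**Example 2.3.** Order the finitely supported sequences of natural numbers lexicographically, and add them coordinatewise. Identify two sequences if they agree before some position where both are at least 2. The identification respects addition and its classes are intervals. The quotient is countable, so its order embeds in $\mathbb R$ and we obtain an operator. The unit vectors are dissociated, so $\delta=\infty$. Yet $2a=3a$ for all $a$, so integer arithmetic cannot be embedded in it. ◁

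Our main result is the following.

**Theorem 2.4.** *Fix any operator, and consider generic algorithms on acyclic instances.*

1. *If $\delta<\infty$, then* LEXMAX-MIN-CSP$[\infty,\infty]$ *is solvable in time $N^{O(h)}$. If $\delta=\infty$, then* MAX-MIN-CSP$[\infty,2]$ *is not solvable in polynomial time, unless* P = NP.
2. *If $\lambda<\infty$, then* MAX-MIN-CSP$[\infty,\infty]$ *is solvable in time $2^{O(h)}N^{O(1)}$, and* LEXMAX-MIN-CSP$[\infty,\infty]$ *in time $h!\,2^{O(h)}N^{O(1)}$. If $\lambda=\infty$, then* MAX-MIN-CSP$[2,\infty]$ *is not solvable in time $f(h)N^{O(1)}$ for any computable $f$, unless* FPT = W[1].
3. *If $\oplus=\min$, then* MAX-MIN-CSP$[\infty,\infty]$ *is solvable in polynomial time. Unless* P = NP, MAX-MIN-CSP$[2,\infty]$ *is polynomial for no other operator, and* LEXMAX-MIN-CSP$[2,\infty]$ *is polynomial for no operator at all.*

## 3 Lower Bounds on Acyclic Instances

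### 3.1 Equality Tests without Cancellation

As in the reductions of Greco and Scarcello, we use pairs of opposed functions to force equalities. For addition this works because a loss in one summand remains visible in the total. A general operator may absorb the loss. The next lemma shows that this cannot happen in two disjoint parts of a dissociated list.

**Lemma 3.1.** *Partition the indices of a dissociated list into blocks $J_1,J_2$. At least one block $J$ is* good*, meaning that for all $A,B\subseteq J$,*
$$e(A)\oplus e(J\setminus B)\ge e(J)\iff e(A)\ge e(B).\tag{1}$$
*Consequently, $\delta\le2\log_2\lambda+1$.*

*Proof.* The implication from right to left follows from monotonicity. Suppose that the converse fails in both blocks. Then, for $s=1,2$, there are $A_s,B_s\subseteq J_s$ with
$$e(A_s)<e(B_s)\quad\text{and}\quad e(A_s)\oplus e(J_s\setminus B_s)\ge e(J_s).$$
Exchanging the blocks if necessary, assume $e(A_1)\oplus e(B_2)\le e(B_1)\oplus e(A_2)$. Then
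$$
\begin{aligned}
e(J_1)\oplus e(B_2)&\le e(J_1\setminus B_1)\oplus e(A_1)\oplus e(B_2)\\
&\le e(J_1\setminus B_1)\oplus e(B_1)\oplus e(A_2)\\
&=e(J_1)\oplus e(A_2)\ \le\ e(J_1)\oplus e(B_2).
\end{aligned}
$$
Hence $e(J_1\cup A_2)=e(J_1\cup B_2)$ although $A_2\ne B_2$, a contradiction.

For the last claim, split a dissociated list of length $2m$ evenly. List the subsets $C_1,\dots,C_{2^m}$ of a good block $J$ by increasing sum. By (1), the pairs $(e(C_i),e(J\setminus C_i))$ form a ladder with $t=e(J)$. □

**Lemma 3.2.** *If $\oplus=\min$, then $\lambda=1$. Otherwise, there is a ladder of length 2 that uses only ⊥ and one other element $a$.*

*Proof.* For min, the inequalities $a_1\oplus b_1\ge t$ and $a_2\oplus b_2\ge t$ imply $a_1\oplus b_2\ge t$.

Now consider any operator. If some $a>\bot$, then $(\bot,a),(a,\bot)$ is a ladder with $t=a$. Suppose instead that all elements are at most ⊥. If some $a$ has $2a<a$, then $(a,\bot),(\bot,a)$ is a ladder with $t=a$. If none has, then $a\le b$ implies $a=a\oplus a\le a\oplus b\le a\oplus\bot=a$, so $\oplus=\min$. □

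**Lemma 3.3.** *The following polynomial-time reductions exist. Each builds at most two acyclic instances, and reads its answer from arbitrary optimal solutions without inspecting any weight.*

*(a) From* 3SAT *with $m$ literal occurrences to* MAX-MIN-CSP$[\infty,2]$ *with $2m$ Boolean variables. The weights are ⊥ and the entries of any dissociated list of length $2m$.*

*(b) From $k$-*CLIQUE *on $n$ vertices to* MAX-MIN-CSP$[2,\infty]$ *with $2k(k-1)$ functions. The weights come from any ladder of length $n$. Alternatively, they are sums $e(A)$ from any dissociated list of length $2\lceil\log_2n\rceil$.*

*(c) From* 3SAT *to* MAX-MIN-CSP$[2,\infty]$ *if $\oplus\ne\min$, and to* LEXMAX-MIN-CSP$[2,\infty]$ *if $\oplus=\min$. There are $2m$ functions, and the weights are ⊥ and one fixed element $a$.*

*Proof.* (a) For each occurrence $j$, introduce Boolean variables $X_j$ and $Y_j$. Both stand for the value of the propositional variable occurring there. For each clause, an atom on its variables $X_j$ allows exactly the satisfying tuples. For each propositional variable, join the variables $Y_j$ of its occurrences by a path of equality atoms, using a unary atom if there is just one occurrence. This CSP is acyclic and has solutions. The formula is satisfiable exactly when some solution is *coherent*, meaning that $X_j=Y_j$ for all $j$.

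Split the list into two blocks of length $m$. Build one instance for each block $J$, indexing the occurrences by $J$. In $\mathcal F_1$, give weight $e_j$ to $X_j=1$ and to $Y_j=0$. In $\mathcal F_2$, give weight $e_j$ to $Y_j=1$ and to $X_j=0$. All other weights are ⊥. With $A=\{j:X_j=1\}$ and $B=\{j:Y_j=1\}$, we have
$$\mathcal F_1=e(A)\oplus e(J\setminus B),\qquad\mathcal F_2=e(B)\oplus e(J\setminus A).$$
If $J$ is good, their minimum equals $e(J)$ when $A=B$, and is smaller otherwise. Thus the formula is satisfiable exactly when at least one of the two returned optima is coherent.

(b) Let the vertices be $1,\dots,n$. Take the atoms $\mathit{vertex}(Z_i)$ for $i\le k$ and $\mathit{edge}(X_{ij},X_{ji})$ for $i<j\le k$. Their scopes are disjoint, so the CSP is acyclic. A clique exists exactly when some solution has $X_{ij}=Z_i$ for all $i\ne j$.

For each required equality $X=Z$, add the functions $a_{\theta(X)}\oplus b_{\theta(Z)}$ and $a_{\theta(Z)}\oplus b_{\theta(X)}$. Both reach $t$ exactly when $\theta(X)=\theta(Z)$. So if a clique exists, every optimum satisfies all the equalities.

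Given a dissociated list instead, try each of its halves $J$. Assign distinct sets $C_v\subseteq J$ to the vertices, and use $a_v=e(C_v)$ and $b_v=e(J\setminus C_v)$. For a good half, (1) gives the same equality test.

(c) Use the CSP of (a). If $\oplus\neq\min$, test each equality $X_j=Y_j$ as in (b), with the ladder of Lemma 3.2.

If $\oplus=\min$, choose $a<\bot$. For each $j$ and each $c\in\{0,1\}$, add a function on $\{X_j,Y_j\}$ that gives weight ⊥ to the value $c$ and weight $a$ to the other value. Every function has value $a$ or ⊥. The number with value ⊥ is the number of indices with $X_j=Y_j$, and a LEXMAX-MIN solution maximizes this number. □

### 3.2 Simulating the Operator

The reductions do not yet rule out generic algorithms. Such an algorithm can compare any sums it builds, and the answers might supply information that is hard to compute, or uncomputable. We now choose the weights so that all these answers are easy to predict. The first step is the standard extraction of indiscernible sequences (see [Hodges, 1993]).

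Fix integers $p,r\ge1$, and let $g=(g_1,\dots,g_n)$ be a sequence over $\mathcal D^p$. For a word $x$ of length $n$ over $\{0,\dots,r\}^p$, put $\mathrm{val}(x)=\bigoplus_{i,s}x_{i,s}\,g_{i,s}$. The *type* of $g$ is the set of pairs $(x,y)$ with $\mathrm{val}(x)\le\mathrm{val}(y)$.

**Lemma 3.4.** *Let $\mathcal P$ be a family of finite sequences over $\mathcal D^p$ that is closed under subsequences and has arbitrarily long members. There are types $\tau_0,\tau_1,\dots$ such that $\mathcal P$ has a* canonical *member of every length, meaning one whose subsequences of length $k$ all have type $\tau_k$, for every $k$.*

*Proof.* There are finitely many types of each length. Applying the finite Ramsey theorem successively for $k=1,\dots,n$ gives a member of length $n$ in which the type of a subsequence depends only on its length. The resulting profiles $(\tau_0,\dots,\tau_n)$ are closed under prefixes, so they form an infinite, finitely branching tree. König's lemma gives an infinite branch. □

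Subsequences of canonical members are again canonical.

**Lemma 3.5.** *Let $\delta=\infty$, and let $\mathcal A$ be a generic algorithm. There is an ordinary algorithm $\mathcal A'$ with the following property. For all $n$ and $T$, there is a dissociated list $e$ of length $n$ such that $\mathcal A'$ reproduces the first $T$ steps of $\mathcal A$, in time polynomial in $n+N+T$, on every instance whose weights are specified symbolically as sums $e(A)$.*

*Proof.* **Case 1: no $r$ satisfies $ra=(r+1)a$ for all $a$.** For every $R$, there is then an $a$ such that $0a,\dots,Ra$ is strictly increasing or strictly decreasing. One direction occurs for arbitrarily large $R$, and we build it into $\mathcal A'$.

Choose such an $a$ for $R=2^{n+T}$, and let $e_i=2^{i-1}a$. This list is dissociated. Each step at most doubles the largest multiplier of $a$, so during $T$ steps every register holds some $ka$ with $k\le R$. The simulator stores $k$ in binary, and adds and compares integers. It never needs to know $a$.

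**Case 2: some $r\ge1$ satisfies $ra=(r+1)a$ for all $a$.** Write $\hat a=ra$, so that $\hat a\oplus\hat a=\hat a$. No entry of a dissociated list is ⊥. Hence there are arbitrarily long dissociated lists entirely above ⊥, or entirely below it. The lemma is unaffected by reversing the order of $\mathcal D$, so assume the former.

*Separating the scales.* At most $r$ entries of such a list can share the same value $\hat a$. Indeed, if $a_1\le\dots\le a_{r+1}$ did, then
$$\hat a_1=ra_1\le a_1\oplus\dots\oplus a_r\le a_1\oplus\dots\oplus a_{r+1}\le(r+1)a_{r+1}=\hat a_1,$$
and two sublists would have equal sums. Moreover, $\hat a>\hat b$ implies $a>\hat b$, because $a\le\hat b$ gives $\hat a\le r\hat b=\hat b$.

So there are arbitrarily long dissociated lists above ⊥ with $e_i>\hat e_j$ whenever $i<j$. Apply Lemma 3.4 to this family, with $p=1$, and let $e$ be canonical of length $n$. The entries decrease. Therefore, for $i<n$, every sum $\sigma$ of copies of $e_{i+1},\dots,e_n$ satisfies
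$$\bot\le\sigma\le\hat e_{i+1}<e_i.\tag{2}$$
Since all entries are above ⊥, it also follows that
$$re_{i+1}\oplus\dots\oplus re_n=re_{i+1}.\tag{3}$$

*Representing the registers.* Represent each register by a word $x\in\{0,\dots,r\}^n$ whose value $\mathrm{val}(x)$ is its content. The operation ⊕ becomes coordinatewise addition capped at $r$. It remains to simulate comparisons.

By (2), val is non-decreasing in the lexicographic order of words. Call $z$ a *jump* if it has a lexicographic successor $z^+$ of the same length and $\mathrm{val}(z)<\mathrm{val}(z^+)$. For words $x<y$, we have $\mathrm{val}(x)<\mathrm{val}(y)$ exactly when some jump $z$ satisfies $x\le z<y$. Otherwise the two values are equal. Whether $z$ is a jump is determined by $\tau_{|z|}$, so the jumps of all lengths form one fixed language.

*The language of jumps is regular.* Let a dot denote concatenation. For each digit $c<r$, define
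$$
\begin{aligned}
K_c&=\{u:\mathrm{val}(u\cdot c)=\mathrm{val}(u\cdot(c+1))\},\\
K'_c&=\{u:\mathrm{val}(u\cdot c\cdot r)=\mathrm{val}(u\cdot(c+1)\cdot0)\},
\end{aligned}
$$
where words are evaluated on canonical lists of the appropriate length.

Both languages are closed under inserting letters. To see this, let $u'$ arise from a member $u$ by inserting the digit $d$ at position $i$, and take a canonical list of the length needed for $u'$. Deleting $e_i$ leaves a canonical list, on which the equation for $u$ holds. Adding $de_i$ to both sides gives the equation for $u'$.

By Higman's lemma [Higman, 1952], every set of words over a finite alphabet has finitely many minimal members in the subsequence order. Thus $K_c$ and $K'_c$ each consist of the words containing one of finitely many subsequences, and they are regular.

Every word with a successor is uniquely of the form $z=u\cdot c\cdot r^k$ with $c<r$, and then $z^+=u\cdot(c+1)\cdot0^k$. If $k=0$, then $z$ is a jump exactly when $u\notin K_c$. If $k\ge1$, then by (3) it is a jump exactly when $u\notin K'_c$. Hence the jumps form a regular language.

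*Simulating a comparison.* Build a finite automaton for this language into $\mathcal A'$. To find out whether it accepts a word $z$ with $x\le z<y$, scan the $n$ positions. Maintain all reachable combinations of an automaton state and two flags, which record whether the chosen prefix still equals that of $x$ and that of $y$. There are only constantly many combinations, so the scan takes polynomial time. □

For finite dimension, we use the argument familiar from standard monomials.

**Lemma 3.6.** *Every sum $\bigoplus_{i\le n}x_ie_i$ with $x\in\mathbb N^n$ equals a sum $\bigoplus_{i\le n}y_ie_i$ such that $\sum y_i\le\sum x_i$ and the sublist $(e_i:y_i>0)$ is dissociated.*

*If $\delta<\infty$ and $r=2^{\delta+1}$, then $ra=(r+1)a$ for all $a$. Thus every such sum has a* short form*, with at most $\delta$ nonzero coefficients, each at most $r$. In particular, $n$ weights generate at most $(rn+1)^\delta$ elements.*

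*Proof.* Order $\mathbb N^n$ first by coordinate sum and then lexicographically. This is a well-order that is invariant under translation. Let $y$ be the least vector with the required value. Suppose that distinct subsets $U,V$ of its support have $e(U)=e(V)$, and that the indicator vector $\mathbf 1_V$ precedes $\mathbf 1_U$. Then $y-\mathbf 1_U+\mathbf 1_V$ has the same value and precedes $y$, a contradiction.

If $\delta<\infty$, then the list $(a,2a,4a,\dots,2^\delta a)$ is not dissociated. So $ia=ja$ for some $i<j<r$, and the multiples of $a$ are constant from $ia$ on. □

**Lemma 3.7.** *Let $\delta<\infty$ and $\lambda=\infty$. There are ladders of every length $n$ such that any generic algorithm, run with weights from them, can be simulated by an ordinary algorithm with polynomial overhead.*

*Proof.* Apply Lemma 3.4 to the family of ladders, with $p=2$ and $r=2^{\delta+1}$. Use canonical ladders, and build the finite tables $\tau_0,\dots,\tau_{3\delta}$ into the simulator. Keep every register in short form over the $2n$ weights.

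A comparison involves at most $2\delta$ positions of the ladder, so it is answered by the tables. To perform ⊕, add the coefficients with cap $r$, and then search the at most $(2rn+1)^\delta$ short forms for one of equal value. Each test involves at most $3\delta$ positions, and the search succeeds by Lemma 3.6. □

### 3.3 The Hard Cases

*Proof of the lower bounds in Theorem 2.4.* For part 1, run the assumed algorithm on the two instances of Lemma 3.3(a), simulating it by Lemma 3.5. Take $T$ to bound both runs, so that they refer to the same list. This decides 3SAT in ordinary polynomial time.

For part 2, combine Lemma 3.3(b) with Lemma 3.7 if $\delta<\infty$, and with Lemma 3.5 otherwise. This gives an ordinary fixed-parameter algorithm for $k$-CLIQUE, which is W[1]-complete [Downey and Fellows, 1995].

For part 3, use Lemma 3.3(c). All registers then hold multiples of one fixed element $a$. These multiples are strictly monotone, either forever or up to a fixed index from which they are constant. In both cases they can be simulated by binary integers. □

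The Exponential Time Hypothesis (ETH) excludes time $2^{o(m)}$ for 3SAT [Impagliazzo et al., 2001]. Under ETH, the same proofs therefore give two stronger bounds for generic algorithms. If $\delta=\infty$, then two functions on $n$ Boolean variables cannot be handled in time $2^{o(n)}N^{O(1)}$. If $\oplus\ne\min$, then $h$ binary functions cannot be handled in time $2^{o(h)}N^{O(1)}$.

## 4 Islands of Tractability

### 4.1 Matching Algorithms

We use the usual dynamic program over value vectors.

**Lemma 4.1.** *Suppose that each $\mathcal F_i$ has weights in some commutative monoid, and takes at most $q$ values over all partial substitutions. Then all value vectors of solutions can be listed, with one witness each, in $q^{O(h)}N^{O(1)}$ steps, monoid operations, and equality tests.*

*Proof.* Root a join tree, and charge each variable to the highest atom containing it. For each atom $v$ and allowed tuple $\theta_v$, compute the set of vectors contributed by the variables charged within the subtree of $v$, over all solutions of that subtree extending $\theta_v$.

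Start with the contribution of the variables charged to $v$. For each child in turn, take the union of the sets of its tuples that agree with $\theta_v$. Replace the current set by all componentwise sums of one current vector and one vector of this union. Different child subtrees share only variables of $v$, so this is correct. After removing duplicates, every set has at most $q^h$ members. The union of the sets at the root is the answer. □

*Proof of the upper bounds in Theorem 2.4.* Let $S$ be the monoid generated by the input weights. If $\delta<\infty$, then $|S|=N^{O(1)}$ by Lemma 3.6. Lemma 4.1 lists all value vectors in time $N^{O(h)}$, which proves part 1.

For part 2, Lemma 3.1 gives $\delta<\infty$. We can therefore compute $S$, with its order and its operation table, in polynomial time by closing the weights under ⊕. For $a,t\in S$, let
$$R_t(a)=\{b\in S:a\oplus b\ge t\}.$$
For fixed $t$, these sets form a chain. If $R_t(a_0)\subsetneq\dots\subsetneq R_t(a_\ell)$, then choosing $b_j\in R_t(a_j)\setminus R_t(a_{j-1})$ gives a ladder of length $\ell$. So there are at most $\lambda+1$ different sets.

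Having the same set is a congruence on $S$, because $R_t(a\oplus c)=\{b:c\oplus b\in R_t(a)\}$. The class of $a$ determines whether $a\ge t$, since this means $\bot\in R_t(a)$. Given thresholds $t_1,\dots,t_h$, evaluate $\mathcal F_i$ in the quotient monoid for $t_i$. Lemma 4.1 then finds a solution meeting all thresholds, if there is one, in time $(\lambda+1)^{O(h)}N^{O(1)}$. Trying every common threshold in $S$ solves MAX-MIN-CSP.

For LEXMAX-MIN-CSP, let $v$ be the optimal sorted vector, and suppose that $v_1,\dots,v_{j-1}$ are known. Then $v_j$ is the largest $t\in S$ such that some solution meets some permutation of the thresholds $(v_1,\dots,v_{j-1},t,\dots,t)$. Indeed, $t=v_j$ works, and a larger $t$ would give a solution better than $v$. This takes at most $h\cdot h!\,|S|$ threshold tests in total, and the witness found for $v_h$ is optimal.

For part 3, let $\oplus=\min$. All functions reach $t\in S$ exactly when all selected weights do. For each $t$, delete the tuples that select a smaller weight, and solve the remaining acyclic CSP. □

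These bounds extend to bounded hypertree width, by first passing to an equivalent acyclic instance [Gottlob et al., 2002]. No guards are needed.

### 4.2 Encoded Weights and Pseudo-Polynomial Time

We now turn to ordinary algorithms. An *encoding* gives names, which are nonempty strings, to some elements of $\mathcal D$, including ⊥. We assume that the sums of two lists of named weights can be compared in polynomial time. In this subsection, $N$ is the total length of the input.

The *growth* $\gamma(n)$ is the largest number of distinct sums $e(A)$ of a list whose names have total length at most $n$. Representing sums by sublists, Lemma 4.1 solves LEXMAX-MIN-CSP in time $\gamma(N)^{O(h)}N^{O(1)}$. For addition of unary integers, $\gamma(n)=O(n)$, and this recovers Theorem 3.4 of [Greco and Scarcello, 2013].

That theorem is stated without a restriction on the operator, but it needs one unless P = NP. By Lemma 3.3(a), two functions are NP-hard under Turing reductions whenever the names of a dissociated list of length $n$ can be produced in time $n^{O(1)}$. For multiplication with unary weights, the first $n$ primes form such a list. This particular case also follows from [Ng et al., 2010].

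To find the restriction needed in general, we use *nonuniform ETH* in the following form: there is an $\varepsilon>0$ such that, for all sufficiently large $m$, circuits deciding 3SAT with at most $m$ literal occurrences have size at least $2^{\varepsilon m}$.

**Theorem 4.2.** *Assume nonuniform ETH, and fix an operator and an encoding as above. On acyclic instances:*

*(a)* MAX-MIN-CSP$[\infty,2]$ *is solvable in quasi-polynomial time if and only if $\gamma(n)\le2^{(\log n)^{O(1)}}$.*

*(b) If ⊕ is strictly monotone, that is, $a<b$ implies $a\oplus c<b\oplus c$, then the problem is solvable in polynomial time if and only if $\gamma(n)\le n^{O(1)}$.*

*In each positive case, the same kind of bound holds for* LEXMAX-MIN-CSP$[\infty,h]$*, for every fixed $h$.*

*Proof.* The upper bounds were just shown. For the lower bounds, take for each $n$ a list attaining $\gamma(n)$.

(a) Let $d$ be the length of its longest dissociated sublist. By Lemma 3.6, each of its sums can be written with at most $d$ nonzero coefficients, each at most $n$. Hence $\gamma(n)\le(n^2+1)^d$.

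Suppose that $\gamma$ is not quasi-polynomially bounded. Then for every $c$ there are infinitely many $n$ with $d\ge2m$, where $m=\lceil(\log_2 n)^c\rceil$. Hard-wire $2m$ of these weights into the reduction of Lemma 3.3(a). The instances have length $n^{O(1)}$. An algorithm with running time $2^{O((\log N)^b)}$, where $b\ge1$, would give 3SAT circuits of size $2^{O(m^{b/c})}$ for infinitely many $m$. Taking $c>b$ contradicts the hypothesis.

(b) A strictly monotone operator is cancellative, so its monoid embeds in an abelian group. Let $\Lambda$ be a maximal dissociated subset of the set of $\gamma(n)$ sums. By maximality, every one of these sums is a combination of $\Lambda$ with coefficients in $\{-1,0,1\}$. Hence $|\Lambda|\ge\log_3\gamma(n)$.

Suppose that $\gamma$ is not polynomially bounded. Then for every $c$ there are infinitely many $n$ with $|\Lambda|\ge2m$, where $m=\lceil c\log_2n\rceil$. Use $2m$ elements of $\Lambda$ in Lemma 3.3(a). They may lack short names, but each is a sum of named weights of total length at most $n$. Give the variable carrying such an element one copy per summand, attached to it by an equality atom, and put the summands on the copies. This preserves acyclicity and the values of both functions.

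The instances have length $O(mn\log(mn))$, which is at most $n^2$ for large $n$. A polynomial algorithm would thus give circuits of size at most $n^b\le2^{bm/c}$, with $b$ independent of $c$. Taking $c>b/\varepsilon$ contradicts the hypothesis. □

## 5 Conclusion

We have determined, for every operator, how far generic algorithms can extend the acyclic tractability results of Greco and Scarcello. By Lemmas 3.1 and 3.2, the rows of Table 1 partition the operators. By Example 2.2, none of them is empty.

| Operator | Example | Each fixed $h\ge2$ | Parameter $h$ | Unrestricted $h$ |
|---|---|---|---|---|
| $\lambda=1$ | min | polynomial | FPT | polynomial |
| $1<\lambda<\infty$ | max | polynomial | FPT | not polynomial |
| $\lambda=\infty$, $\delta<\infty$ | most intense | polynomial | not FPT | not polynomial |
| $\delta=\infty$ | $+$, $\times$ | not polynomial | not FPT | not polynomial |

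Table 1: Generic complexity of acyclic MAX-MIN-CSP, assuming FPT ≠ W[1]. For LEXMAX-MIN-CSP, only the top right entry changes.

For ordinary algorithms and under nonuniform ETH, growth determines quasi-polynomial solvability with two functions for all operators, and polynomial solvability for the strictly monotone ones. An exact criterion for polynomial time, for encoded operators that are not strictly monotone, remains open.
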